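# Belief Aggregation with Second-Order Error and Square-Root Horizon Dependence in Zero-Sum Partially Observable Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a discounted zero-sum partially observable stochastic game (POSG) can be solved from finitely many representative beliefs. Let $H=1/(1-\gamma)$ be the effective horizon, and normalize payoffs to $[0,1]$. For one-sided games, Hammar and Alpcan proved that belief aggregation at resolution $\rho$ has error $O(H/\rho)$. We give a method with error $O(H/\rho^2)$ on a game-independent grid of the same size. We then show that random transitions reduce the horizon factor. If, for each signal, some $c$ states receive a fixed fraction of every transition, then only $c-1$ belief coordinates incur the factor $H$, and the others incur $\sqrt H$. For $n$ states and accuracy $\varepsilon$, the number of representative beliefs falls from $O((H/\varepsilon)^{n-1})$ to $\tilde O(H^{(n+c-2)/4}\varepsilon^{-(n-1)/2})$. The method allows both players to have private states, and it returns finite-memory strategies that form an approximate equilibrium. Two lower bounds show that such strategies cannot improve either horizon factor.

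## Introduction

A defender who monitors a network or an airspace rarely sees the state of the attacker. One-sided POSGs describe this situation: one player knows the state, and the other acts on a belief about it (Horák et al. 2023). Since beliefs form a continuum, numerical methods keep only finitely many of them. How many are needed is a basic question about the cost of solving these games.

Hammar and Alpcan (2026) address this question with SAB, which runs Shapley iteration on representative beliefs. Their main result (Prop. 4) bounds the error of hard aggregation by $H\epsilon$, where $\epsilon$ is the largest variation of the value function within a cell. On their grid of $\binom{\rho+n-1}{n-1}$ beliefs, this gives the normalized error $O(nH/\rho)$. The bound is of first order in the mesh, and it charges the full error of a cell at every step.

The same form appears in aggregation for control problems (Tsitsiklis and Van Roy 1996; Li, Hammar, and Bertsekas 2025) and in point-based methods (Pineau, Gordon, and Thrun 2006; Escudie, Sabatelli, and Dibangoye 2026). The convergence proofs for heuristic search in POSGs also rest on Lipschitz continuity (Horák and Bošanský 2019; Horák et al. 2023). In related directions, Chatterjee et al. (2026) obtain horizon-independent approximations for symmetrically informed players under a Doeblin condition, which makes the initial belief irrelevant in the long run. Kutay, Eryilmaz, and Shroff (2026) bound the cost of finite memory for a single decision maker.

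In this paper, we present RAB: **r**egularized backups with **a**ggregated **b**eliefs. A representative belief in RAB serves as the center of an entropic penalty, and the penalized problem selects one payoff guarantee to keep. The loss from this selection is quadratic in the mesh. Part of it is also proportional to the standard deviation of the continuation payoff, so that part accumulates as $\sqrt H$.

RAB combines several known ideas. Dynamic programming over sets of payoff vectors goes back to Abreu, Pearce, and Stacchetti (1990) and is related to the dual game of De Meyer (1996). The closest algorithm is that of Kamble, Loiseau, and Walrand (2016), who discretize such sets for repeated games and extract automata, with first-order error. Second-order approximation of convex sets is due to Dudley (1974) and Bronshteyn and Ivanov (1975), and our selection rule is an entropic version of their construction. See Naszódi, Nazarov, and Ryabogin (2020) for its dependence on the dimension, Gaubert, McEneaney, and Qu (2011) for the same rate in optimal control, and Tang (2022) for coverings in relative entropy. The square-root bound on the variation of a bounded martingale is classical in repeated games (Aumann and Maschler 1995). Our main step is to make a second-order aggregation error proportional to such a variation.

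Our contributions are the following.

- We bound the error of RAB by $O(c^2H/\rho_0^2+\sqrt{H/\nu}/\rho_1^2)$ (Prop. 6, the main result). In a one-sided game, $\rho_0$ is the resolution of $c-1$ coordinates and $\rho_1$ that of the others. The parameters $c$ and $\nu$ are defined in (3), and $c=n$ is always admissible.
- We prove this bound for games with private states on both sides, and we extend it from values to equilibrium strategies.
- We show that the factors $H$ and $\sqrt H$ are both necessary for finite-memory strategies (Props. 8 and 9).

## Zero-Sum Stochastic Games with Private States and Public Signals

Our model follows the public-observation games of Horák and Bošanský (2019). Player $k\in\{1,2\}$ has a set $\mathcal S_k$ of $n_k$ private states and a finite action set $\mathcal A_k$. We write $u$ for the state of Player 1 and $s$ for that of Player 2. At each step, the players choose actions $a^1,a^2$ simultaneously, and Player 1 earns an unobserved reward $r(u,a^1,s,a^2)\in[0,1]$. A public signal $o$ from a finite set $\mathcal O$ and new states $u',s'$ are then drawn with probability

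$$P_1(o,u'\mid u,a^1)\,P_2(o,s'\mid s,a^2).\tag{1}$$

The two factors are nonnegative, and only their product must sum to one. Each player recalls its own states and actions and all signals, and may randomize privately.

A one-sided POSG is the case $n_1=1$. The signal then consists of Player 1's action and observation. The factor $P_1$ indicates that the action is reported correctly, and $P_2$ is the joint transition and observation kernel.

The initial states are independent, with laws $p$ and $q$. Player 1 maximizes, and Player 2 minimizes,

$$J(p,q;\pi_1,\pi_2)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r(u_t,a^1_t,s_t,a^2_t),\qquad \gamma\in(0,1).\tag{2}$$

We extend $J$ bilinearly to nonnegative vectors $p,q$. Multiplying by $H$ converts our bounds to the scale used by Hammar and Alpcan.

**Proposition 1.** *The value $v^\star(p,q)=\sup_{\pi_1}\inf_{\pi_2}J=\inf_{\pi_2}\sup_{\pi_1}J$ exists.*

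*Proof.* The game truncated after $t$ steps is finite and has perfect recall, so it has a value. Truncation changes every payoff by at most $\gamma^t$. ∎

To measure the randomness of the transitions, we fix integers $1\le c_k\le n_k$ and a number $\nu\in(0,1]$ with the following property. For each player $k$ and signal $o$, there is a set $R_k(o)\subseteq\mathcal S_k$ of $c_k$ states, called *roots*, such that

$$\sum_{s'\in R_k(o)}P_k(o,s'\mid s,a)\ \ge\ \nu\sum_{s'\in\mathcal S_k}P_k(o,s'\mid s,a)\qquad\text{for all }s\in\mathcal S_k,\ a\in\mathcal A_k.\tag{3}$$

Every game satisfies (3) with $c_k=n_k$ and $\nu=1$, but fewer roots often suffice. Suppose that every observation has positive probability in every state. If the state consists of a permanent type and a component that can reset at every step, then one root per type suffices. If an evader on a cycle of $n$ cells may land on its intended cell or on either neighbor, then $\lceil n/3\rceil$ roots suffice. The first example shows that (3) does not require the initial belief to be forgotten.

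We put $n=\max_k n_k$ and $c=\max_k c_k$. For a nonnegative vector $m$, we write $|m|$ for its total mass. Inequalities, scalar functions, and addition of scalars act on vectors coordinatewise. The *span* of a vector is its largest entry minus its smallest.

## A Dynamic Programming Formulation in Terms of Guarantees

Given $p$ and $\pi_1$, define the *guarantee* $g\in[0,1]^{\mathcal S_2}$ by $g(s)=\inf_{\pi_2}J(p,s;\pi_1,\pi_2)$. Since Player 2 knows its own state, $v^\star(p,q)$ is the supremum of $\langle q,g\rangle$ over all guarantees at $p$.

Let $\xi$ be the joint law of Player 1's first state and action, and put

$$\xi_o=\sum_{u,a^1}\xi(u,a^1)P_1(o,\cdot\mid u,a^1).$$

We define a continuation strategy $\pi_1^o$ as follows. Started in state $u'$, it draws a fictitious pair $(u,a^1)$ with probability proportional to $\xi(u,a^1)P_1(o,u'\mid u,a^1)$. It then plays as $\pi_1$ does after the history $(u,a^1,o,u')$. Define $\zeta,\zeta_o,\pi_2^o$ from $q$ and $\pi_2$ in the same way. When a law replaces arguments of $r$, we mean the expectation.

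**Proposition 2.** *We have $\sum_o|\xi_o||\zeta_o|=1$ and*

$$J(p,q;\pi_1,\pi_2)=(1-\gamma)r(\xi,\zeta)+\gamma\sum_oJ(\xi_o,\zeta_o;\pi_1^o,\pi_2^o).\tag{4}$$

*Let $g^o$ be the guarantee of $\pi_1^o$ at $\xi_o/|\xi_o|$, with $g^o=0$ if $\xi_o=0$. Then, for all $s,a^2$,*

$$g(s)\le(1-\gamma)r(\xi,s,a^2)+\gamma\sum_o|\xi_o|\,\langle P_2(o,\cdot\mid s,a^2),g^o\rangle.\tag{5}$$

*Proof.* By (1), the probability of a first-step history is the product of $\xi P_1$ and $\zeta P_2$. Hence the signal $o$ has probability $|\xi_o||\zeta_o|$, and the two private histories are independent given $o$. The fictitious draws reproduce their conditional laws, which proves (4). For (5), let Player 2 start in $s$, play $a^2$, and continue with an arbitrarily good response to $\pi_1^o$. ∎

There are infinitely many guarantees, so we need a rule for choosing which ones to keep.

## Our Approach to Aggregating Beliefs

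Fix positive integers $\rho_0,\rho_1$, and define sets of *weights* and *temperatures* by

$$\mathcal W=\{e^{1-j/\rho_1}: j=0,\dots,\lceil\rho_1(2+\ln(n\rho_1^2\sqrt H))\rceil\},\qquad \mathcal T=\{2^{-j}: j=0,\dots,\lceil\tfrac12\log_2H\rceil\}.$$

A *representative belief* $x$ on $\mathcal S_k$ has three parts:

1. A set $R$ of $c_k$ states, and a map $\sigma:\mathcal S_k\to R$ that fixes each element of $R$.
2. A distribution $x_0$ on $R$ with $x_0(j)\propto(l_j+1)^2$, where the $l_j$ are nonnegative integers with sum $\rho_0$.
3. A weight $x_s\in\mathcal W$ and a temperature $\tau_s\in\mathcal T$ for each $s\notin R$.

The set $\mathcal B_k$ of all representative beliefs satisfies

$$|\mathcal B_k|\le\binom{n_k}{c_k}\binom{\rho_0+c_k-1}{c_k-1}\big(c_k|\mathcal W||\mathcal T|\big)^{n_k-c_k}.\tag{6}$$

We put $N=|\mathcal B_1||\mathcal B_2|$. If $c_k=n_k$ for both players, the third part is absent and we set $\rho_1=\infty$.

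Let $\mathrm{kl}(a,b)=a\ln(a/b)-a+b\ge0$, and let $\mathrm{KL}$ denote relative entropy. For a belief $b$, let $\sigma b$ be its image on $R$. For a vector $f$, put $z_s=f(s)-f(\sigma(s))$. Each representative belief defines a convex penalty and a concave score:

$$D_x(b)=\mathrm{KL}(\sigma b\,\|\,x_0)+\sum_{s\notin R}\tau_s\,\mathrm{kl}(b(s),x_s),$$

$$\Phi_x(f)=-\ln\sum_{j\in R}x_0(j)e^{-f(j)}+\sum_{s\notin R}\tau_sx_s\big(1-e^{-z_s/\tau_s}\big).$$

We measure how well $x$ represents the pair $(b,f)$ by the *gap*

$$G_x(b,f)=\langle b,f\rangle+D_x(b)-\Phi_x(f).$$

To bound the gap, define $(\mathrm{dist}_Rf)(s)=\min_{j\in R}|f(s)-f(j)|$ and

$$\delta_0=\frac{4ec^2}{\rho_0^2}+\frac{2}{\rho_1^2\sqrt H},\qquad\delta_1=\frac2{\rho_1^2},\qquad\delta=\frac{\delta_1}{\sqrt\nu}.\tag{7}$$

**Proposition 3.** *The gap is always nonnegative. For every belief $b$ on $\mathcal S_k$, every $f$ of span at most $1$, and every set $R$ of $c_k$ states, some $x\in\mathcal B_k$ satisfies*

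$$G_x(b,f)\le\delta_0+\delta_1\langle b,\mathrm{dist}_Rf\rangle.$$

*Proof.* Substituting $\langle b,f\rangle=\sum_{j\in R}(\sigma b)(j)f(j)+\sum_{s\notin R}b(s)z_s$ gives

$$G_x(b,f)=\mathrm{KL}(\sigma b\,\|\,\hat x_0)+\sum_{s\notin R}\tau_s\,\mathrm{kl}(b(s),\hat x_s),\tag{8}$$

where $\hat x_0$ is the distribution proportional to $x_0e^{-f}$, and $\hat x_s=x_se^{-z_s/\tau_s}$. This proves nonnegativity. Since (8) is unchanged by adding a constant to $f$, we may assume $0\le f\le1$. Choose $\sigma$ so that $|z_s|=(\mathrm{dist}_Rf)(s)$.

Consider the first term of (8). Put $a=\sigma b$ and $t_j=A\sqrt{a(j)e^{f(j)}}$, with $A$ chosen so that $\sum_jt_j=\rho_0$. Cauchy–Schwarz gives $A^{-2}\le ec/\rho_0^2$. Round each $t_j$ up or down to an integer $l_j$ so that the sum is preserved, and put $L_j=l_j+1$. Then $0\le L_j-t_j\le2$ and $\sum_j(L_j-t_j)=c_k$. Hence $\sum_j(L_j-t_j)^2\le2c$.

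For $L\ge t\ge0$, we have $\mathrm{kl}(t^2,L^2)\le2(L-t)^2$. Indeed, the left side and its derivative in $L$ vanish at $L=t$, and its second derivative is at most $4$. The vector $w(j)=A^{-2}L_j^2e^{-f(j)}$ is proportional to $\hat x_0$. Using $\ln|w|\le|w|-1$, we obtain

$$\mathrm{KL}(a\,\|\,\hat x_0)\le\sum_j\mathrm{kl}(a(j),w(j))=A^{-2}\sum_je^{-f(j)}\mathrm{kl}(t_j^2,L_j^2)\le\frac{4ec^2}{\rho_0^2}.$$

Now let $s\notin R$. Take the smallest temperature $\tau_s\ge|z_s|$, so that $\tau_s\le\min\{1,2|z_s|+H^{-1/2}\}$. Take the smallest weight $x_s\ge b(s)e^{z_s/\tau_s}$, which exists because $e\in\mathcal W$. Then $\hat x_s\ge b(s)$, and there are two cases.

- If $x_s=\min\mathcal W$, then $\mathrm{kl}(b(s),\hat x_s)\le\hat x_s\le1/(n\rho_1^2\sqrt H)$.
- Otherwise $\hat x_s=b(s)e^h$ with $0\le h\le1/\rho_1$, so $\mathrm{kl}(b(s),\hat x_s)=b(s)(e^h-1-h)\le b(s)/\rho_1^2$.

The sum in (8) is therefore at most $2\rho_1^{-2}\big(H^{-1/2}+\sum_sb(s)|z_s|\big)$. ∎

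## Regularized Backups with Aggregated Beliefs

RAB maintains a finite list $Z=\{(p_i,\alpha_i)\}$ of *promises*. Here $p_i$ is a belief on $\mathcal S_1$, and $\alpha_i\in\mathbb R^{\mathcal S_2}$ is an approximate guarantee at $p_i$.

Promises are combined as follows. Let $p$ be a nonnegative vector, and let $\omega$ be a continuous convex function on $[0,1]^{\mathcal S_1}$. We write $f\in\mathcal I_Z(p,\omega)$ if there are coefficients $\lambda_i\ge0$ with sum $|p|$ such that

$$f\le\sum_i\lambda_i\alpha_i+\Big\langle p-\sum_i\lambda_ip_i,\ \beta\Big\rangle+\omega(\beta)\qquad\text{for all }\beta\in[0,1]^{\mathcal S_1}.\tag{9}$$

The inner product charges for a mismatch between $p$ and the mixture of the $p_i$, and $\omega$ waives part of this charge. The set $\mathcal I_Z(p,\omega)$ is downward closed, and $\mathcal I_Z(tp,t\omega)=t\,\mathcal I_Z(p,\omega)$ for $t>0$.

For $m\ge0$, let $\mathrm{sd}_m(f)$ be $|m|$ times the standard deviation of $f$ under $m/|m|$, with $\mathrm{sd}_0=0$. Put

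$$\omega^\xi_o(\beta)=\delta\sum_{u,a^1}\xi(u,a^1)\,\mathrm{sd}_{P_1(o,\cdot\mid u,a^1)}(\beta).$$

The *backup* $TZ$ is the set of pairs $(p,\alpha)$, with $\alpha$ of span at most $1$, that satisfy the following condition. There are a law $\xi$ on $\mathcal S_1\times\mathcal A_1$ with marginal $p$ and vectors $f_o\in\mathcal I_Z(\xi_o,\omega_o^\xi)$ such that

$$\alpha(s)\le(1-\gamma)r(\xi,s,a^2)+\gamma\sum_o\langle P_2(o,\cdot\mid s,a^2),f_o\rangle\qquad\text{for all }s,a^2.\tag{10}$$

In a one-sided game, the last two terms of (9) vanish in the backup, and (10) is the usual backup of $\alpha$-vectors.

> **Algorithm 1: RAB.**
> **Input:** A game, parameters $c_1,c_2,\nu$ satisfying (3), resolutions $\rho_0,\rho_1$, and an integer $K\ge1$.
> 1. Let $Z_0$ consist of the pairs $(p,0)$, where $p$ is a point mass.
> 2. For $\ell=1,\dots,K$, form $Z_\ell$ by choosing, for each $(x,y)\in\mathcal B_1\times\mathcal B_2$, one maximizer of $\Phi_y(\alpha)-D_x(p)$ over $(p,\alpha)\in TZ_{\ell-1}$.
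> 3. With $\lambda$ ranging over the distributions on $Z_K$, return
> $$\tilde v(p,q)=\max_{f\in\mathcal I_{Z_K}(p,0)}\langle q,f\rangle=\max_\lambda\Big[\sum_i\lambda_i\langle q,\alpha_i\rangle-\tfrac12\Big\|p-\sum_i\lambda_ip_i\Big\|_1\Big].\tag{11}$$

**Remark 1.** Each maximization in line 2 is a convex program, because (9) and (10) are linear in the unknowns for each $\beta$. The maximum is attained. Indeed, $\xi$ and the coefficients range over a compact set, the constraints are closed, and $\alpha$ is bounded above with bounded span. Moreover, $\Phi_y(\alpha+t)=\Phi_y(\alpha)+t$ for scalars $t$.

The next proposition bounds what is lost by keeping only $N$ elements of the backup.

**Proposition 4.** *Let $(p,\alpha)\in TZ_{\ell-1}$, and let $R_k\subseteq\mathcal S_k$ have $c_k$ elements. If $\omega$ is continuous and convex, and $\omega(\beta)\ge\delta_1\langle p,\mathrm{dist}_{R_1}\beta\rangle$ for all $\beta$, then*

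$$f:=\alpha-\delta_1\mathrm{dist}_{R_2}\alpha-2\delta_0\in\mathcal I_{Z_\ell}(p,\omega).$$

*Proof.* Fix a belief $q$ on $\mathcal S_2$ and $\beta\in[0,1]^{\mathcal S_1}$. Apply Prop. 3 to $(p,-\beta,R_1)$ and to $(q,\alpha,R_2)$ to obtain $x$ and $y$. For every pair $(p',\alpha')$,

$$\Phi_y(\alpha')-D_x(p')=\langle q,\alpha'\rangle-\langle p',\beta\rangle-G_y(q,\alpha')-G_x(p',-\beta)+D_y(q)-\Phi_x(-\beta).$$

Let $(p_i,\alpha_i)$ be the maximizer chosen for $(x,y)$. Comparing it with $(p,\alpha)$ and using that gaps are nonnegative gives

$$\langle q,\alpha_i\rangle-\langle p_i,\beta\rangle\ge\langle q,\alpha\rangle-\langle p,\beta\rangle-G_y(q,\alpha)-G_x(p,-\beta).$$

By the choice of $x$ and $y$, it follows that

$$\langle q,\alpha_i-f\rangle+\langle p-p_i,\beta\rangle+\omega(\beta)\ge0.$$

Thus every $(q,\beta)$ has an index $i$ satisfying this inequality. The $\lambda$-average of the left side is continuous, linear in $\lambda$, and convex in $(q,\beta)$, and both domains are compact and convex. By the minimax theorem, one distribution $\lambda$ makes this average nonnegative for all $(q,\beta)$. This is (9). ∎

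RAB also produces a strategy. An *$N$-state controller* for Player 1 has a memory $M_t$ with at most $N$ values. It draws $M_0$ given $u_0$, its action given $(t,M_t,u_t)$, and $M_{t+1}$ given $(t,M_t,a^1_t,o_{t+1},u_{t+1})$. Its *loss* at $(p,q)$ is $v^\star(p,q)-\inf_{\pi_2}J$.

The controller of RAB stores an element of $Z_{K-t}$ at step $t$. To *enter* a list with coefficients $\lambda$ in state $u$ means to select promise $i$ with probability proportional to $\lambda_ip_i(u)$. The controller operates as follows.

- It first enters $Z_K$ with the maximizer in (11).
- At a promise of $Z_\ell$ with $\ell\ge1$, it draws its action from $\xi(\cdot\mid u)$, where $\xi$ and $(f_o)$ certify that promise in (10).
- After the signal $o$, it enters $Z_{\ell-1}$ with the coefficients that certify $f_o$ in (9).
- At $Z_0$, it plays a fixed action forever.

Any draw whose weights are all zero is made by a fixed arbitrary rule.

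## Analysis of the Approximation Error of RAB

Proposition 4 loses a constant and a term that depends on the payoff vector. Bounding the second term by its maximum would multiply it by $H$. We instead pay for it with the variance of the payoff, using the maps

$$\phi_\pm(t)=t\pm\eta\,t(1-t),\qquad0<\eta\le1.$$

Both maps are increasing and $2$-Lipschitz, map $[0,1]$ to itself, and are within $\eta/4$ of the identity. Put $\theta=\delta^2/\eta$. If $\delta=0$, we take $\eta=\theta=0$.

**Proposition 5.** *(a) If $m\ge0$ and $\sum_{s\in R}m(s)\ge\nu|m|$, then $\delta_1\langle m,\mathrm{dist}_Rf\rangle\le\delta\,\mathrm{sd}_m(f)$ for all $f$.*

*(b) Let $m_j\ge0$ be finitely many vectors with $\sum_j|m_j|=1$. Let $0\le f_j\le1$ and $\bar r\in[0,1]$, and put $X=(1-\gamma)\bar r+\gamma\sum_j\langle m_j,f_j\rangle$. Then*

$$\phi_-(X)\le(1-\gamma)\bar r+\gamma\sum_j\big[\langle m_j,\phi_-(f_j)\rangle-\delta\,\mathrm{sd}_{m_j}(\phi_-(f_j))\big]+\theta,\tag{12}$$

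$$\phi_+(X)\ge(1-\gamma)\bar r+\gamma\sum_j\big[\langle m_j,\phi_+(f_j)\rangle+\delta\,\mathrm{sd}_{m_j}(\phi_+(f_j))\big]-\theta.\tag{13}$$

*Proof.* (a) We may assume $|m|=1$. For independent $S,S'$ with law $m$, symmetry gives

$$\mathrm{sd}_m(f)^2=\tfrac12\mathbb E(f(S)-f(S'))^2\ge\mathbb E\big[(f(S)-f(S'))^2;\ S\notin R,\ S'\in R\big]\ge\nu\,\mathbb E\big[(\mathrm{dist}_Rf)(S)^2\big].$$

The claim follows from Jensen's inequality.

(b) Draw $(j,s)$ with probability $m_j(s)$ and put $Y=f_j(s)$. Since $\phi_-$ is convex and $\phi_-(\bar r)\le\bar r$,

$$\phi_-(X)\le(1-\gamma)\bar r+\gamma\phi_-(\mathbb EY)=(1-\gamma)\bar r+\gamma\big[\mathbb E\phi_-(Y)-\eta\operatorname{Var}Y\big].$$

Let $\varsigma_j$ be the standard deviation of $Y$ given $j$. Then $\eta\operatorname{Var}Y\ge\eta\,\mathbb E\varsigma_j^2\ge2\delta\,\mathbb E\varsigma_j-\theta$. The standard deviation of $\phi_-(Y)$ given $j$ is at most $2\varsigma_j$, which proves (12). Applying (12) to $1-\bar r$ and $1-f_j$ proves (13), because $\phi_+(t)=1-\phi_-(1-t)$. ∎

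We can now prove the main result.

**Proposition 6 (main result).** *Suppose that (3) holds and that*

$$E:=\frac{22\,c^2H}{\rho_0^2}+\frac{10\sqrt{H/\nu}}{\rho_1^2}+\gamma^K\le1.\tag{14}$$

*Then, for all beliefs $p$ and $q$,*

$$|\tilde v(p,q)-v^\star(p,q)|\le E,$$

*and the $N$-state controller of RAB has loss at most $2E$. Running RAB for both players gives a $4E$-Nash equilibrium.*

*Proof.* Take $\eta=2\delta\sqrt H$, which is at most $1$ by (14). Then

$$H\theta+\eta/4=\delta\sqrt H.\tag{15}$$

*Step 1: every guarantee is nearly retained.* Put $\kappa_\ell=\gamma^\ell+H(\theta+2\delta_0)$, so that $\kappa_{\ell+1}=\gamma\kappa_\ell+\theta+2\delta_0$. We claim that, for every belief $p$, every guarantee $g$ at $p$, and $1\le\ell\le K$,

$$(p,\ \phi_-(g)-\kappa_\ell+2\delta_0)\in TZ_{\ell-1}.\tag{16}$$

The span constraint holds because $0\le\phi_-(g)\le1$. Let $\xi$ and $g^o$ be as in Prop. 2. For $\ell=1$, take $f_o=0$. This is feasible because $\xi_o$ is a nonnegative combination of point masses and $\omega_o^\xi\ge0$. By (5), $\phi_-(g(s))\le g(s)\le(1-\gamma)r(\xi,s,a^2)+\gamma$, so (10) holds.

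Assume (16) for some $\ell<K$. For $\xi_o\ne0$, apply it to the guarantee $g^o$ at $\xi_o/|\xi_o|$. Then apply Prop. 4 with $R_k=R_k(o)$ and $\omega=\omega_o^\xi/|\xi_o|$. The condition on $\omega$ follows from (3) and Prop. 5(a), applied to each vector $P_1(o,\cdot\mid u,a^1)$. After rescaling, we obtain

$$f_o:=|\xi_o|\big[\phi_-(g^o)-\delta_1\mathrm{dist}_{R_2(o)}\phi_-(g^o)-\kappa_\ell\big]\in\mathcal I_{Z_\ell}(\xi_o,\omega_o^\xi).$$

This also holds when $\xi_o=0$.

Fix $s,a^2$ and put $m_o=|\xi_o|P_2(o,\cdot\mid s,a^2)$. These vectors have total mass one. Applying the increasing map $\phi_-$ to (5), followed by (12) and Prop. 5(a), gives

$$\phi_-(g(s))\le(1-\gamma)r(\xi,s,a^2)+\gamma\sum_o\langle P_2(o,\cdot\mid s,a^2),f_o\rangle+\gamma\kappa_\ell+\theta.$$

Since $\gamma\kappa_\ell+\theta=\kappa_{\ell+1}-2\delta_0$, this proves (16) for $\ell+1$.

Finally, apply Prop. 4 to (16) with $\ell=K$ and the constant function $\omega=\delta_1$. All distances are at most $1$, so $\phi_-(g)-\kappa_K-2\delta_1\in\mathcal I_{Z_K}(p,0)$. Taking the supremum over $g$ and using (15) yields

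$$\tilde v\ge v^\star-\delta\sqrt H-2H\delta_0-2\delta_1-\gamma^K\ge v^\star-E.\tag{17}$$

The last inequality follows from (7) and $8e<22$.

*Step 2: the controller nearly keeps its promises.* Given $q$ and $\pi_2$, let $\beta_i(u)$ be the payoff of the controller started at promise $i\in Z_\ell$ in state $u$. We claim that, for all $q$ and $\pi_2$,

$$\langle p_i,\phi_+(\beta_i)\rangle\ge\langle q,\alpha_i\rangle-H\theta.\tag{18}$$

This is clear for $\ell=0$. Assume it for $\ell$. Let $f\in\mathcal I_{Z_\ell}(p,\omega)$ with coefficients $\lambda$, and let $\beta(u)$ be the payoff from entering $Z_\ell$ with these coefficients in state $u$. Concavity of $\phi_+$ gives

$$\Big\langle\sum_i\lambda_ip_i,\phi_+(\beta)\Big\rangle\ge\sum_i\lambda_i\langle p_i,\phi_+(\beta_i)\rangle.$$

Combining this with (18), and with (9) evaluated at $\phi_+(\beta)$, we get

$$\langle p,\phi_+(\beta)\rangle+\omega(\phi_+(\beta))\ge\langle q,f\rangle-|p|H\theta.\tag{19}$$

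Now take a promise $i\in Z_{\ell+1}$, certified by $\xi$ and $(f_o)$. Let $\zeta,\zeta_o,\pi_2^o$ be as in Prop. 2, and omit signals with $\zeta_o=0$. Let $\beta^o(u')$ be the payoff from entering $Z_\ell$ in state $u'$ with the coefficients of $f_o$, against $\zeta_o/|\zeta_o|$ and $\pi_2^o$.

By (4), $\beta_i(u)$ has the form of $X$ in Prop. 5(b). The index is $j=(a^1,o)$, the payoff vector is $\beta^o$, and

$$m_j=\xi(a^1\mid u)\,|\zeta_o|\,P_1(o,\cdot\mid u,a^1).$$

Apply (13) and average over $u\sim p_i$. Then use (19), and finally (10) averaged over $\zeta$:

$$\begin{aligned}
\langle p_i,\phi_+(\beta_i)\rangle&\ge(1-\gamma)r(\xi,\zeta)+\gamma\sum_o|\zeta_o|\big[\langle\xi_o,\phi_+(\beta^o)\rangle+\omega_o^\xi(\phi_+(\beta^o))\big]-\theta\\
&\ge(1-\gamma)r(\xi,\zeta)+\gamma\sum_o\langle\zeta_o,f_o\rangle-(\gamma H+1)\theta\\
&\ge\langle q,\alpha_i\rangle-H\theta.
\end{aligned}$$

This proves (18), and hence (19), for every $\ell\le K$.

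*Step 3: conclusion.* Apply (19) with $\ell=K$, $\omega=0$, and the maximizer in (11). By (15), the controller earns at least $\tilde v-\delta\sqrt H\ge\tilde v-E$ against every $\pi_2$. Hence $\tilde v\le v^\star+E$. Together with (17), this proves the bounds on the error and the loss. Exchanging the players and replacing $r$ by $1-r$ gives the same loss bound for Player 2. Neither player can then gain more than $4E$ by deviating. ∎

**Remark 2.** Any one-sided game admits the choice $c=n$. RAB then uses at most $\binom{\rho+n-1}{n-1}$ representative beliefs, as SAB does, and (14) becomes $22n^2H/\rho^2+\gamma^K$. No sharper analysis gives this order for SAB. Its output is constant on cells, and for fixed $n$ a line segment meets $O(\rho)$ cells. Its error is therefore $\Omega(1/\rho)$ in every game with a nonconstant value function.

## Asymptotic Optimality of RAB

We first express Prop. 6 as a bound on the number of representative beliefs.

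**Proposition 7.** *Let $\varepsilon\in(0,1)$, $d_0=c_1+c_2-2$, and $d_1=n_1+n_2-c_1-c_2$. For fixed $n_1,n_2$, RAB attains $E\le\varepsilon$ with $K=\lceil H\ln(3/\varepsilon)\rceil$ and*

$$N=\tilde O\Big((H/\varepsilon)^{d_0/2}\,\big(\sqrt{H/\nu}\,/\varepsilon\big)^{d_1/2}\Big),$$

*where $\tilde O$ hides powers of $\ln(2H/(\nu\varepsilon))$. Moreover, for every $N$, every one-sided game with $d+1\ge2$ states has an $N$-state controller with loss at most $CHN^{-2/d}$, where $C$ is an absolute constant.*

*Proof.* For the first claim, insert $\rho_0=\lceil c\sqrt{66H/\varepsilon}\rceil$ and $\rho_1=\lceil(H/\nu)^{1/4}\sqrt{30/\varepsilon}\rceil$ into (14) and (6).

For the second, every loss is at most $1$, so we may assume $N^{1/d}\ge4e$. Take $c=d+1$ and $\rho_0=\lceil dN^{1/d}/(2e)\rceil$. Then $\binom{\rho_0+d}{d}\le(e(1+\rho_0/d))^d\le N$ and $c/\rho_0\le4eN^{-1/d}$. Apply Prop. 6 with $K$ large. If $E>1$, the loss is trivially at most $2E$. ∎

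We now give two families of games that match these rates. Both are one-sided, with a joint kernel for the next state and the observation as in Horák et al. (2023, Def. 4.1). Below, $C$ denotes an absolute constant and $\|\cdot\|$ is the Euclidean norm. We use $\gamma^H\ge1/4$ for $H\ge2$.

### A Tracking Game

The first game shows that the factor $H$ is necessary when the number of roots is unrestricted.

**Proposition 8.** *For all $d\ge1$, $H\ge2$, and $N\ge H^{3d/2}$, there is a one-sided game with $d+1$ states in which every $N$-state controller has loss at least $HN^{-2/d}/C$.*

*Proof.* The states are $0,\dots,d$, play starts in state $0$, and Player 2 has one action. At each step, nature announces an independent pair $(\vartheta,y)$. Here $y$ is uniform on $[0,1]^d$ and, independently, $\vartheta$ equals $1$ with probability $1/H$ and equals $1/H$ otherwise. With probability $\vartheta$, the state is redrawn: it becomes $j\ge1$ with probability $y_j/d$, and $0$ with the remaining probability. Player 1 chooses $f\in[0,1]^d$ and earns $\frac12+\frac12f_s-\|f\|^2/(4d)$, where $f_0=0$.

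Let $z_t(j)$ be $d$ times the probability of state $j\ge1$ given the signals. Then $z_{t+1}=(1-\vartheta)z_t+\vartheta y$, and the loss is the discounted average of $\mathbb E\|z_t-f_t\|^2/(4d)$. Rounding $y$ and $f$ to a fine grid gives a finite game. It changes the value and all payoffs by a uniformly small amount, so it suffices to treat the continuous version.

Condition on the sequence of $\vartheta$'s. Put $\hat z_t=\mathbb E[z_t\mid M_t]$ and $D_t=\mathbb E\|z_t-\hat z_t\|^2/d$. The loss at step $t$ is at least $D_t/4$. At a step with $\vartheta=1/H$, put $Y=\gamma\hat z_t+y/H$. The vector $z_t-\hat z_t$ has mean zero given $(M_t,y,M_{t+1})$, so

$$D_{t+1}=\gamma^2D_t+\mathbb E\|Y-\hat z_{t+1}\|^2/d.\tag{20}$$

Say that $t$ has *age* $j$ if the latest draw $\vartheta=1$ produced $z_{t-j}$. If $j+1\le H$, then $\gamma z_t$ has density at most $\gamma^{-(j+1)d}\le4^d$. Put $h=(4N)^{-1/d}/300$, so that $h\le1/H$ and $h^2\le1/(2H^3)$.

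For each of the at most $N$ values $w$ of $\hat z_{t+1}$, consider the event

$$\|z_t-\hat z_t\|\le\sqrt d/H\quad\text{and}\quad\|Y-w\|\le h\sqrt d.$$

It implies $\|\gamma z_t-w\|\le3\sqrt d/H$. Given $(z_t,M_t)$, it also confines $y$ to a ball of radius $hH\sqrt d$. A ball of radius $a\sqrt d$ has volume at most $(5a)^d$. The event therefore has probability at most $4^d(15/H)^d(5hH)^d=1/(4N)$.

If $D_t\le1/(4H^2)$, Markov's inequality and a union bound show that $\|Y-\hat z_{t+1}\|>h\sqrt d$ with probability at least $1/2$. The last term of (20) is then at least $h^2/2$. Otherwise, $D_t>1/(4H^2)\ge Hh^2/2$. In both cases, induction gives $D_t\ge\gamma^{2j}jh^2/2$ at every age $j\le H$.

The expected discounted fraction of steps with age $j$ is $\gamma^{2j+1}/H$. The loss is thus at least

$$\frac{h^2}{8H}\sum_{1\le j\le H}j\gamma^{4j+1}\ge HN^{-2/d}/C.\qquad∎$$

For $N\ge H^{3d/2}$, the worst-case loss is therefore $\Theta(HN^{-2/d})$, with constants that do not depend on $d$, $H$, or $N$.

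### A Masking Game

The second game shows that the factor $\sqrt H$ remains even with two roots. Player 2 can hide its type from any opponent who fails to remember the last signal exactly.

**Proposition 9.** *For all $d\ge1$, $H\ge2$, and $N\ge1$, there is a one-sided game with $d+3$ states, satisfying (3) with $c=2$ and $\nu=1/2$, in which every $N$-state controller has loss at least*

$$\min\{1,\ d^{-2}\sqrt H\,N^{-2/d}\}/C.$$

*Proof.* Put

$$L=\lceil(10^6N)^{1/d}\rceil,\qquad\mathcal Z=\{1/L,2/L,\dots,1\}^d,\qquad\Delta=\min\{(20d^2L^2)^{-1},(8H)^{-1/2}\}.$$

The states are $\bot,0,1,\dots,d+1$. For $z\in\mathcal Z$, let $\mu_z$ give mass $z_j/(2d+2)$ to each state $1\le j\le d$, mass $\|z\|^2/(d(2d+2))$ to state $d+1$, and the rest to state $0$.

At each step, a uniform point $z\in\mathcal Z$ is announced. The state $\bot$ is absorbing, and any other state is redrawn from $\mu_z$. Since $\mu_z(0)\ge1/2$, the roots $\{\bot,0\}$ satisfy (3). The initial state is $\bot$ with probability $1/2$. Otherwise it has law $\mu_{z^0}$, where $z^0$ is uniform and is not announced. We write $z^t$ for the point that governs the state at step $t$.

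Player 1 chooses a point $f\in\mathcal Z$ and guesses whether the state is $\bot$. The reward is $1$ for a correct guess and $0$ otherwise. Player 2 chooses a point $z'\in\mathcal Z$.

The signal also contains a bit, which is fair in state $\bot$. To define it in the other states, put

$$w(0,f)=\|f\|^2,\qquad w(j,f)=\|f\|^2-4(d+1)f_j\quad(1\le j\le d),\qquad w(d+1,f)=\|f\|^2+2d(d+1).$$

Then $|w|\le9d^2$ and $\sum_j\mu_z(j)w(j,f)=\|z-f\|^2$. In state $j$, a raw bit equals $1$ with probability $\frac12+\Delta(1-L^2w(j,f))\in[0,1]$. Under $\mu_z$, its mean is $\frac12+\Delta$ if $f=z$ and at most $\frac12$ otherwise.

If $f=z'$, the raw bit is announced. If $f\ne z'$, a raw $0$ is first changed to $1$ with the probability, depending only on $(z',f)$, that makes the bit fair under $\mu_{z'}$.

*A lower bound on the value.* Let $k=\lfloor H\rfloor$. Player 1 plays $f=z^t$ at steps $1,\dots,2k+1$ and guesses at random until these bits are available. Afterwards it guesses $\bot$ exactly when most of them are $0$. Outside $\bot$, the raw bits are independent with mean $\frac12+\Delta$, and Player 2 can only raise them.

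For a mean $a\in[\frac12,\frac12+\Delta]$, the derivative of the probability of a majority of ones is

$$(2k+1)\binom{2k}{k}(a(1-a))^k\ge\sqrt k\,(1-4k\Delta^2)\ge\sqrt k/2,$$

where we used $\binom{2k}k\ge4^k/(2\sqrt k)$. Hence

$$v^\star\ge\tfrac12+\gamma^{2k+2}\Delta\sqrt k/4\ge\tfrac12+\Delta\sqrt H/400.$$

*An upper bound for controllers.* Let Player 2 play $z'=z^t$. At step $0$, it samples $z^0$ from its conditional law given the state. The point $z^t$ is uniform, and the controller chooses $f$ from a memory with $N$ values. Hence $f=z^t$ has probability at most $N/L^d\le10^{-6}$.

Compare the laws of the sequence of points, memories, actions of Player 1, and bits outside $\bot$ and in $\bot$. Their conditional laws differ only for the bit at a step with $f=z^t$, where the relative entropy is at most $4\Delta^2$. By the chain rule and Pinsker's inequality, the total variation distance at step $t$ is at most $10^{-3}\Delta\sqrt{2t}$.

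A guess is correct with probability at most $\frac12$ plus half this distance. By Jensen's inequality, the controller earns at most $\frac12+\Delta\sqrt H/1400$. Its loss is at least $\Delta\sqrt H/600$, which proves the claim. ∎

For fixed $n\ge4$ and small $\varepsilon$, one-sided games with two roots can thus require $\Omega((\sqrt H/\varepsilon)^{(n-3)/2})$ memory states. Proposition 7 provides $\tilde O((H/\varepsilon)^{1/2}(\sqrt H/\varepsilon)^{(n-2)/2})$. The factor $H^{1/4}\varepsilon^{-1/2}$ per additional state is therefore optimal up to logarithms.

## Discussion of the Results

The scope of our guarantees is as follows.

- *Comparison with SAB.* Our bound has a higher order in the mesh for every game, and a smaller horizon exponent in each coordinate outside the roots. The bound of Hammar and Alpcan depends on the actual variation of the value function, so it can be smaller on a coarse grid when that function is nearly flat.
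- *Computation.* RAB solves $KN$ convex programs, each with $O(N|\mathcal O|)$ variables for fixed state and action sets. Feasible solutions within $\iota$ of optimal add $\iota$ to $2\delta_0$ in Prop. 4, and hence $H\iota$ to $E$. The number $N$ remains exponential in the number of states, and we report no experiments.
- *Lower bounds.* Propositions 8 and 9 concern the memory of strategies, not running time. They treat the two terms of (14) separately, and the action and signal sets of their games grow with $N$.

## Conclusion

We have shown that belief aggregation can achieve second-order accuracy on a fixed grid, also when both players have private states, and that it yields finite-memory approximate equilibria. Random transitions reduce the amplification of the error from $H$ to $\sqrt H$ in all coordinates outside the roots. Both factors are necessary for finite-memory strategies. We leave open whether the value alone can be computed with a smaller horizon exponent in games where every state must be a root.
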